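# The Basins of Attraction of Half-Quadratic Denoising Are PSPACE-Hard beyond the Convexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the description of the basins of attraction of half-quadratic optimization by "cups," due to Robini and Zhu [*SIAM J. Imaging Sci.*, 8 (2015), pp. 1752–1797], can be made effective. The setting is image denoising with $\ell_2$ data fidelity and the Lorentzian, Geman–McClure, or Tukey potential applied separately to horizontal and vertical differences. Up to a known regularization strength $\gamma_c$, the objective is convex and has a single basin. For every fixed rational strength above $\gamma_c$, we prove that suitable data make the objective reproduce any quartic polynomial locally, to any $C^2$ accuracy, up to scaling, a change of variables, and additional quadratic directions. Two lower bounds follow. Deciding whether two images lying in cups belong to the same basin is PSPACE-hard, and it is PSPACE-complete for the last two potentials. Moreover, an $n\times n$ problem can have a cup in which every descent path from a given point oscillates $2^{\Omega(n)}$ times. These are worst-case results: the cups are exponentially small and the data have polynomially many bits.

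**Key words.** half-quadratic optimization, majorization-minimization, basin of attraction, nonconvex regularization, image denoising, computational complexity

**AMS subject classifications.** 65K10, 68Q17, 68U10, 90C26, 90C60

## 1. Introduction

We consider the denoising of an $n\times n$ image $d\in\mathbb R^N$, $N=n^2$, by minimizing

$$\Theta_d(x):=\|x-d\|^2+\gamma\sum_e\vartheta\big(|R_ex|/\delta\big).\tag{1.1}$$

Here $e$ runs over the edges of the pixel grid, oriented rightward or upward, and $R_ex$ is the difference of $x$ along $e$. The matrix with rows $R_e$ is denoted by $R$. The parameters $\gamma$ and $\delta$ are fixed positive rationals, and $\vartheta$ is one of the functions

$$\vartheta_{\rm LE}(t):=\ln(1+t^2),\qquad \vartheta_{\rm GM}(t):=\frac{t^2}{1+t^2},\qquad \vartheta_{\rm TB}(t):=1-\max\{0,1-t^2/6\}^3.$$

Put $\theta(t):=\frac\gamma2\vartheta(|t|/\delta)$, and let $\theta^\ddagger$ be the continuous extension of $\theta'(t)/t$. The half-quadratic algorithm [1, 2, 3] is the recurrence

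$$x^{(p+1)}:=\Big(I+\sum_e\theta^\ddagger(R_ex^{(p)})\,R_e^TR_e\Big)^{-1}d.\tag{1.2}$$

**1.1. Motivation.** When $\Theta_d$ is nonconvex, the output of (1.2) depends on the starting point. Robini and Zhu [3] describe this dependence geometrically. They define a *cup* as a bounded open set on whose boundary the objective is constant and which contains exactly one stationary point, a local minimizer called its *bottom*. They prove that every cup lies in the basin of attraction of its bottom. They also give a convexity criterion [3, Example 4], which for (1.1) leads to the threshold

$$\gamma_c:=\frac{\delta^2}{4\sup(-\vartheta'')}.$$

This equals $\delta^2$, $\delta^2/2$, and $5\delta^2/16$ for the three potentials, respectively. For $\gamma\leqslant\gamma_c$, the whole space is a single basin.

Two improvements suggest themselves, at least for $\gamma$ slightly above $\gamma_c$. One is an efficient test telling which cup contains a given image. The other is a polynomial bound on the time spent inside a cup. We show that neither is available for any $\gamma>\gamma_c$, the first under the assumption $\mathrm P\ne\mathrm{PSPACE}$.

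**1.2. Previous work.** The capture theorem of [3] builds on Jacobson and Fessler [4]. The Kurdyka–Łojasiewicz inequality gives convergence to a single stationary point for subspace and inexact variants of the algorithm [5, 6], but it does not identify that point. Keeping the objective convex by limiting the concavity of the potential goes back to Blake and Zisserman [7].

The closest lower bounds we know of concern objectives designed for the purpose. Jarre [8] proved that polygonal descent paths on Nesterov's Chebyshev–Rosenbrock polynomial need exponentially many segments. Fearnley, Goldberg, Hollender, and Savani showed that finding a Karush–Kuhn–Tucker point is CLS-complete for functions given by circuits [9] and for quadratic programs [10]. Online gradient descent can carry out polynomial-space computations [11]. Connectivity in semialgebraic sets is PSPACE-hard [12] and decidable in polynomial space [13, 14]. These constructions are free to choose the objective or the constraints. In (1.1), the operator, the potential, and the strength are all fixed, and only the image can vary.

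We borrow several ideas. Richter-Gebert and Kortenkamp [15] store bits in the branches of angle bisectors, which are square roots, to prove hardness results in dynamic geometry. Encoding gates by squared residuals is standard (see [10]), as are crossing two wires with three additions [16] and erasing intermediate results by recomputation [17]. Our universality theorem is a smooth counterpart of the universality of planar spin models [18].

**1.3. Contributions.** Fix any rational $\gamma>\gamma_c$. Our main construction, Theorem 3.3, computes in polynomial time an image $d$ for which a small region of the landscape of $\Theta_d$ is an accurate copy of a prescribed quartic polynomial, with additional quadratic directions. Each variable is carried by the checkerboard mode of a linear ramp whose slope is tuned to the onset of instability.

We deduce in Theorem 5.1 that it is PSPACE-hard to decide whether (1.2) has the same limit from two given images, even when both lie in cups with nondegenerate bottoms. For $\vartheta_{\rm GM}$ and $\vartheta_{\rm TB}$, polynomial space also suffices when the two images lie in cups. Thus the problem passes from trivial to PSPACE-complete exactly at $\gamma_c$. Theorem 5.2 gives an unconditional bound: a cup can wind $2^{\Omega(n)}$ times, and every majorization-minimization method with convex surrogates must follow the windings.

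The cups we construct are exponentially small, and the starting point is part of the instance. We make no claim about low-precision data, the initialization $x^{(0)}=d$, or isotropic gradient regularization.

**1.4. Organization.** Section 2 introduces a notion of simulation and reduces quartic polynomials to a lattice form. Section 3 realizes this form by denoising objectives. Section 4 constructs cups that carry out a computation, and section 5 derives the lower bounds.

## 2. Simulation of objective functionals

**2.1. Basic properties of the potentials and of cups.** Rescaling the images, we assume from now on that $\delta=1$.

**Lemma 2.1.** *The function $\theta$ is $C^2$ on $\mathbb R$ and analytic near zero, $\theta''(0)>0$, and $\theta''(t)=O(t^{-2})$ at infinity. There are $0<t_0<t_1$ such that*

(i) *$\theta$ is analytic near $[t_0,t_1]$, $\theta''(t_0)=0$, and $\theta''(t_1)=\min\theta''=-\gamma/(8\gamma_c)$;*

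(ii) *$\theta'''<0$ on $[t_0,t_1)$ and $\theta''''>0$ on $(t_0,t_1]$.*

*Proof.* The assertions follow from the table below, whose last row is valid for $t<\sqrt6$.

| | $\vartheta''$ | $\vartheta'''$ | $\vartheta''''$ | $t_0^2$ | $t_1^2$ |
|---|---|---|---|---|---|
| LE | $\frac{2(1-t^2)}{(1+t^2)^2}$ | $\frac{4t(t^2-3)}{(1+t^2)^3}$ | $\frac{-12(t^4-6t^2+1)}{(1+t^2)^4}$ | $1$ | $3$ |
| GM | $\frac{2-6t^2}{(1+t^2)^3}$ | $\frac{24t(t^2-1)}{(1+t^2)^4}$ | $\frac{-24(5t^4-10t^2+1)}{(1+t^2)^5}$ | $1/3$ | $1$ |
| TB | $1-t^2+\frac{5}{36}t^4$ | $\frac59t^3-2t$ | $\frac53t^2-2$ | $6/5$ | $18/5$ |

∎

Since $\|R\|^2<8$, the Hessian of $\Theta_d$ is positive definite when $\gamma\leqslant\gamma_c$. In that case (1.2) converges to the unique minimizer from every starting point [3, Corollary 3.10]. *In the rest of the paper, $\gamma>\gamma_c$.*

We use two facts from [3].

- **(F1)** The iterate $x^{(p+1)}$ minimizes a convex quadratic majorant of $\Theta_d$ that is exact at $x^{(p)}$ [3, Proposition 2.6]. Hence $\Theta_d\leqslant\Theta_d(x^{(p)})$ on the segment $[x^{(p)},x^{(p+1)}]$.
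- **(F2)** Inside a cup, $\Theta_d$ is strictly smaller than on the boundary. A sequence (1.2) started in a cup stays there and converges to its bottom [3, Lemma 4.8 and Theorem 4.11].

**2.2. Simulations.**

*Notation.* Each construction below has a finite input, with rational numbers written in binary. A quantity is *moderate* if its magnitude is at most $2^{\operatorname{poly}}$, where poly is a fixed polynomial in the input length that may depend on $\vartheta$ and $\gamma$. A real number is *effective* if it is moderate and can be approximated within $2^{-j}$ in time polynomial in $j$ and the input length. Parameters that need only be moderately large or small are taken to be powers of two. The $C^2$ norm of a function $E$ on a set is the supremum of $|E|$, $\|\nabla E\|$, and $\|\nabla^2E\|$ there. We write $\mathcal B(x,r)$ for an open ball.

**Definition 2.2.** *A function $g$ on $\mathbb R^{m'}$* simulates *a function $f$ on $\mathbb R^m$ with radius $r$ and accuracy $\eta$ if there are constants $a>0$ and $b$, and a polynomial bijection $P:\mathbb R^m\times\mathbb R^{m'-m}\to\mathbb R^{m'}$ with polynomial inverse, such that*

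(i) *the first $m$ components of $P^{-1}$ are affine;*

(ii) *the function $a\,g(P(u,w))+b-f(u)-\|w\|^2$ has $C^2$ norm at most $\eta$ on $\mathcal B(0,r)$.*

*The simulation is* efficient *if $P$ and $P^{-1}$ have bounded degree and moderate coefficients, $a$ and $1/a$ are moderate, and the coefficients of $P(\cdot,0)$ are effective.*

**Lemma 2.3.** *Suppose $g_1$ efficiently simulates $f$ with radius $r$ and accuracy $\eta/2$. There are moderate $r'$ and $1/\eta'$ such that every efficient simulation of $g_1$ with radius $r'$ and accuracy $\eta'$ yields an efficient simulation of $f$ with radius $r$ and accuracy $\eta$.*

*Proof.* Let $(P_1,a_1)$ and $(P_2,a_2)$ belong to the two simulations. Take $a:=a_1a_2$ and

$$P(u,w,w'):=P_2\big(P_1(u,w),\,w'/\sqrt{a_1}\big).$$

The inner map and its first two derivatives are moderate on $\mathcal B(0,r)$. This determines $r'$. By the chain rule, the total error is at most $\eta/2$ plus a moderate multiple of $\eta'$. ∎

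In the proofs of Lemma 2.5 and Theorem 3.3, $O(\varepsilon)$ denotes a term whose $C^2$ norm on the relevant ball is at most $\varepsilon$ times a moderate number independent of $\varepsilon$.

**2.3. Lattice quartics.**

**Definition 2.4.** *A* lattice quartic *is a polynomial*

$$g(u)=\sum_i\big(u_i^4+J_{ii}u_i^2+h_iu_i\big)+\sum_{i\sim j}J_{ij}u_iu_j,\tag{2.1}$$

*where $i$ ranges over the sites of a square grid and the second sum is over unordered pairs of adjacent sites.*

We write $|f|$ for the number of variables plus the number of monomials of a polynomial $f$.

**Lemma 2.5.** *Given a rational polynomial $f$ of degree at most four and rationals $r,\eta>0$, one can compute in polynomial time a rational lattice quartic, on a grid of side $O(|f|)$, that efficiently simulates $f$ with radius $r$ and accuracy $\eta$.*

*Proof.* We compose five simulations using Lemma 2.3, choosing a new $\varepsilon$ at each step. By polarization, $f$ is a quadratic polynomial plus $O(|f|)$ terms $\pm\ell^4$ and $\ell^3$, where the $\ell$ are linear forms with effective coefficients.

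*Step 1.* Replace each term $-\ell^4$ by $y^2-2y\ell^2$, where $y$ is a new variable. Substituting $y=\ell^2+w$ gives $-\ell^4+w^2$, so this simulation is exact. The new cubic term is a combination of three cubes, since $6y\ell^2=(y+\ell)^3+(y-\ell)^3-2y^3$.

*Step 2.* We have

$$\big(\varepsilon\ell+\tfrac14\varepsilon^{-3}\big)^4=\varepsilon^4\ell^4+\ell^3+(\text{a quadratic polynomial}).$$

Up to $O(\varepsilon)$, each cube is therefore the fourth power of an affine function minus a quadratic polynomial.

*Step 3.* Replace each fourth power $\ell^4$ of an affine function by $y^4+\varepsilon^{-2}(y-\ell)^2$, where $y$ is new. With $y=\ell+\varepsilon w$, this equals $\ell^4+w^2+O(\varepsilon)$. After renaming the variables, we have reached a polynomial

$$\sum_{i\in\mathcal I}u_i^4+\sum_{i=1}^mQ_i(u_i)+\sum_{i<j}c_{ij}u_iu_j,\qquad \deg Q_i\leqslant2,\quad m=O(|f|).\tag{2.2}$$

*Step 4.* Divide a $3m\times3m$ grid into $3\times3$ blocks, indexed as the entries of a matrix. In each block, call the central variable $y_{\rm c}$ and name the other eight by compass direction. The center of block $(i,i)$ holds $u_i$. Every other variable $y$ receives a linear form $L_y$, written $y\leftarrow L_y$.

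In block $(i,i)$, set $y_{\rm e}\leftarrow u_i$ and $y_{\rm n}\leftarrow u_i$. In block $(i,j)$ with $i<j$, the form of $y_{\rm w}$ is the east variable of block $(i,j-1)$, the form of $y_{\rm s}$ is the north variable of block $(i+1,j)$, and

$$y_{\rm c}\leftarrow y_{\rm w}+y_{\rm s},\qquad y_{\rm e}\leftarrow y_{\rm c}-y_{\rm s},\qquad y_{\rm n}\leftarrow y_{\rm c}-y_{\rm w},$$

$$y_{\rm sw}\leftarrow y_{\rm w}-y_{\rm s},\quad y_{\rm se}\leftarrow y_{\rm e}-y_{\rm s},\quad y_{\rm nw}\leftarrow y_{\rm n}-y_{\rm w},\quad y_{\rm ne}\leftarrow y_{\rm e}-\tfrac12\varepsilon^2c_{ij}y_{\rm n}.$$

All remaining forms are zero. In (2.2), replace $c_{ij}u_iu_j$ by the product $c_{ij}y_{\rm e}y_{\rm n}$ from block $(i,j)$, and add $\varepsilon^{-2}\sum_y(y-L_y)^2$.

The only products of nonadjacent variables that arise are $y_{\rm w}y_{\rm s}$, $y_{\rm e}y_{\rm s}$, $y_{\rm n}y_{\rm w}$, and $y_{\rm e}y_{\rm n}$. They are cancelled by the squares attached to the four corners.

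The assignments are acyclic, so $u$ and the numbers $w_y:=(y-L_y)/\varepsilon$ form a system of linear coordinates. In block $(i,j)$ we have $y_{\rm e}=u_i+O(\varepsilon)$ and $y_{\rm n}=u_j+O(\varepsilon)$. The new polynomial thus equals (2.2) plus $\|w\|^2+O(\varepsilon)$.

*Step 5.* At each site whose variable $y$ has no quartic term, add $\varepsilon^4y^4$ and take $\varepsilon y$ as the new variable. Finally, drop the constant term and round the coefficients. ∎

## 3. Universality of denoising

*Notation.* Put $\omega_t(r):=\theta(t+r)-\theta(t)-\theta'(t)r$. Given images $\bar x$ and $h$, the data $d:=\bar x+R^T\theta'(R\bar x)-h$, with $\theta'$ acting componentwise, satisfy

$$\tfrac12\Theta_d(\bar x+y)=\text{const}+\langle h,y\rangle+\tfrac12\|y\|^2+\sum_e\omega_{R_e\bar x}(R_ey).\tag{3.1}$$

We are therefore free to choose the *base image* $\bar x$ and the linear term. We build $\bar x$ from cells, which play the role of the sites in (2.1), and links, which couple them.

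**3.1. Cells.** Let $k=2\rho+1\geqslant3$. A *cell* consists of the *patch* $\{-\rho,\dots,\rho\}^2$ and four *arms* of two pixels each, which extend the coordinate axes. The *tips* are the pixels $(\pm(\rho+2),0)$ and $(0,\pm(\rho+2))$. We give the base image the difference $s$ on every patch edge and $t_0+\alpha$ on the eight arm edges. The contribution of the cell to the last two terms of (3.1) is then

$$\Xi(y):=\tfrac12\|y\|^2+\sum_{e\text{ in patch}}\omega_s(R_ey)+\sum_{e\text{ in arms}}\omega_{t_0+\alpha}(R_ey).$$

Let $H:=\nabla^2\Xi(0)$.

**Lemma 3.1.** *If $k$ is a large enough odd constant, there are scalars $s,q$ and vectors $v,z$, analytic in $(\lambda,\alpha)$ near $(0,0)$, with the following properties. A subscript $0$ on $s,q,v,H$ denotes the value at $(0,0)$.*

(i) *We have $\|v\|=1$ and $z\perp v$. The vector $v_0$ vanishes on the arms. The matrix $H_0$ is the direct sum of a matrix on the patch and the identity on the arms, and it is positive definite on $v_0^\perp$.*

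(ii) *At each tip, $v=c_0\alpha^2(1+O(|\alpha|+|\lambda|))$ and $z=O(|\alpha|+|\lambda|)$, where $c_0\ne0$ is the same for all four tips.*

(iii) *For small $X\in\mathbb R$ and $Y\perp v$,*

$$\Xi(Xv+X^2z+Y)=\tfrac12\lambda X^2+qX^4+\tfrac12\langle Y,HY\rangle+\cdots.$$

*The omitted terms form an analytic function whose monomials have weight at least five when $X$ has weight one and $Y$ has weight two.*

(iv) *$q_0>0$.*

*Proof.* (i) The graph Laplacian $L$ of the patch has largest eigenvalue $\mu_1=4+4\cos(\pi/k)$. This eigenvalue is simple, with eigenvector

$$\tilde v(i,j)=(-1)^{i+j}\cos(\pi i/k)\cos(\pi j/k).$$

The next eigenvalue $\mu_2$ satisfies $\mu_1-\mu_2=2\cos(\pi/k)-2\cos(2\pi/k)\sim3\pi^2/k^2$.

Since $\gamma>\gamma_c$, Lemma 2.1 gives a point $s_\infty\in(t_0,t_1)$ with $\theta''(s_\infty)=-1/8$. For large $k$ there is likewise an $s_0\in(t_0,t_1)$ with $\theta''(s_0)=-1/\mu_1$, and $s_0\to s_\infty$ as $k\to\infty$. At $(s,\alpha)=(s_0,0)$, the Hessian is

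$$H_0=(I-L/\mu_1)\oplus I.$$

It is positive semidefinite, with kernel spanned by $v_0:=\tilde v/\|\tilde v\|$, extended by zero. The zero eigenvalue continues to an analytic simple eigenvalue $\lambda(s,\alpha)$ with unit eigenvector $v$. As $\partial_s\lambda=\mu_1\theta'''(s_0)\ne0$, we may take $(\lambda,\alpha)$ as parameters.

The function $\Xi$ is invariant under $y(i,j)\mapsto-y(-i,-j)$, because this map only permutes the oriented differences. On the other hand, $H$ commutes with the symmetries of the square, so $v$ is invariant under these symmetries, as $v_0$ is. It follows that the vector $G:=D^3\Xi(0)[v,v,\cdot]$ is odd and hence orthogonal to $v$. We define

$$z:=-\tfrac12H^{-1}G,$$

the inverse being taken on $v^\perp$.

(ii) Let $\beta:=\theta''(t_0+\alpha)=\theta'''(t_0)\alpha+O(\alpha^2)$. Denote by $v',v'',v'''$ the values of $v$ at $(\rho,0)$, $(\rho+1,0)$, $(\rho+2,0)$. The eigenvalue equations on the arm are

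$$(1+2\beta-\lambda)v''=\beta(v'+v'''),\qquad(1+\beta-\lambda)v'''=\beta v''.$$

They give the first assertion with $c_0=\theta'''(t_0)^2v_0(\rho,0)$, which is nonzero because $|\tilde v(\rho,0)|=\sin(\pi/2k)$. At $(0,0)$, the vector $G$ vanishes at the tips and $H_0$ is the identity there. So $z$ also vanishes at the tips, which gives the second assertion.

(iii) Let $Z\perp v$ have weight two. Since $\langle G,v\rangle=0$, the terms of weight at most four in $\Xi(Xv+Z)$ are

$$\tfrac12\lambda X^2+\tfrac12\langle Z,HZ\rangle+\tfrac12X^2\langle G,Z\rangle+\tfrac1{24}X^4D^4\Xi(0)[v,v,v,v].$$

Substituting $Z=X^2z+Y$ proves (iii), with

$$q=\tfrac1{24}D^4\Xi(0)[v,v,v,v]-\tfrac18\langle G,H^{-1}G\rangle.\tag{3.2}$$

(iv) By homogeneity, we may evaluate the sign of (3.2) with $\tilde v$ in place of $v_0$. The implied constants below do not depend on $k$. Put $\psi(a,b):=\cos^2(\pi a)\cos^2(\pi b)$. A patch edge $e$ with midpoint $m_e$ satisfies

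$$(R_e\tilde v)^2=4\cos^2(\pi/2k)\,\psi(m_e/k),\tag{3.3}$$

whereas $R_e\tilde v=O(1/k)$ on the arm edges. Since $\theta''''(s_0)\to\theta''''(s_\infty)>0$, the first term of (3.2) is at least a positive constant times $k^2$ for large $k$.

For the second term, write $G=\theta'''(s_0)G_1+G_2$, where

$$G_1:=\sum_{e\text{ in patch}}(R_e\tilde v)^2R_e^T$$

and $G_2$ comes from the arms. Both vectors are odd and hence orthogonal to $\tilde v$. We have $\|G_2\|=O(k^{-2})$, and the norm of $H_0^{-1}$ on $v_0^\perp$ is $O(k^2)$. Thus $\langle G_2,H_0^{-1}G_2\rangle=O(k^{-2})$.

The right-hand side of (3.3) vanishes on the grid edges that leave the patch. At every patch pixel, including those on the border, $G_1$ is therefore a bounded multiple of a sum of two differences of $\psi$ with step $1/k$. So its entries are $O(k^{-1})$, and its differences along patch edges are $O(k^{-2})$. This gives $\|G_1\|^2=O(1)$ and $\langle G_1,LG_1\rangle=O(k^{-2})$. For $0\leqslant\mu\leqslant\mu_2$, we have $(1-\mu/\mu_1)^{-1}\leqslant1+\mu/(\mu_1-\mu_2)$, whence

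$$\langle G_1,H_0^{-1}G_1\rangle\leqslant\|G_1\|^2+\frac{\langle G_1,LG_1\rangle}{\mu_1-\mu_2}=O(1).$$

The second term of (3.2) is thus bounded, and $q_0>0$ for large $k$. ∎

We fix such a $k$. Because $\theta'$ is rational near $[t_0,t_1]$, the functions in Lemma 3.1 are fixed algebraic functions. Newton's method evaluates them near $(0,0)$ in time polynomial in the number of bits required.

**3.2. Links.** A *link* is a straight path of four pixels, numbered $0$ to $3$, whose ends are tips of two cells. Its nominal base differences are

$$t_0+\kappa,\qquad t_0-2\kappa,\qquad t_0+\kappa.$$

Their sum does not depend on $\kappa$. This lets us tune the links independently, although the differences of $\bar x$ must sum to zero around every cycle.

Let $K(\kappa)$ be the Laplacian of the path whose edge weights are the values of $\theta''$ at these three numbers, and let $S(\kappa):=(I+K(\kappa))^{-1}$.

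**Lemma 3.2.** *There is a $\kappa_0>0$ such that, on $[-\kappa_0,\kappa_0]$, we have $\|K\|\leqslant\frac12$ and the real cube root of $S_{03}$ is an analytic diffeomorphism onto a neighborhood of zero. Moreover, $S_{00}=S_{33}$, and for all $b,W\in\mathbb R^4$,*

$$\|W\|^2+\langle b+W,K(b+W)\rangle=\langle b,(I-S)b\rangle+\langle W',(I+K)W'\rangle,\tag{3.4}$$

*where $W':=W+(I-S)b$.*

*Proof.* We have $K(0)=0$. By Cramer's rule, $S_{03}$ is the product of the three weights divided by $\det(I+K)$. Hence

$$S_{03}=-2\theta'''(t_0)^3\kappa^3(1+O(\kappa)),$$

and its cube root is analytic with a simple zero. The equality $S_{00}=S_{33}$ follows from the symmetry of the weights. Identity (3.4) is obtained by completing the square in $b+W$. ∎

**3.3. Construction of the data.**

**Theorem 3.3.** *Let $\gamma>\gamma_c$. There are a constant $C$ and a polynomial-time algorithm with the following property. Given a rational polynomial $f$ of degree at most four, rationals $r,\eta>0$, and an integer $n\geqslant C|f|$ in unary, the algorithm outputs a rational $n\times n$ image $d$ such that $\Theta_d$ efficiently simulates $f$ with radius $r$ and accuracy $\eta$.*

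*Proof.* By Lemmas 2.3 and 2.5, it suffices to simulate a lattice quartic (2.1) on a grid of side $O(|f|)$. Center a cell at the pixel $(k+6)i$ for each site $i=(i_1,i_2)$. The facing tips of neighboring cells are then the ends of a link. Pixels in cells or links are called *active*, and the others form the *background*. The only edges between active pixels are patch, arm, and link edges.

*Parameters.* By Lemma 3.2, for a moderately large $M$ there are effective numbers $\kappa_{ij}\in[-\kappa_0,\kappa_0]$ such that

$$-c_0^2M^4S_{03}(\kappa_{ij})=q_0J_{ij}\qquad(i\sim j).\tag{3.5}$$

Put

$$\Lambda_i:=2q_0J_{ii}-c_0^2M^4\sum_{j:\,j\sim i}\big(1-S_{00}(\kappa_{ij})\big).\tag{3.6}$$

For a small $\varepsilon>0$, let $\alpha:=M\varepsilon$, and let $s_i,v_i,z_i$ be the values of $s,v,z$ at $(\varepsilon^4\Lambda_i,\alpha)$.

*Base image.* Give the center of cell $i$ the value $(i_1+i_2)\Delta$, where

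$$\Delta:=2\rho\,s(0,\alpha)+4(t_0+\alpha)+3t_0.$$

Extend $\bar x$ with the difference $s_i$ on the patch, $t_0+\alpha$ on the arms, and $t_0+\kappa_{ij}$ on the first and last edges of each link. The middle edge of the link then has the difference

$$t_0-2\kappa_{ij}+\rho\big(2s(0,\alpha)-s_i-s_j\big)=t_0-2\kappa_{ij}+O(\varepsilon^4).$$

Give every background pixel the value $\varepsilon^{-3}$. Define $d$ as in (3.1), with $h:=\varepsilon^6q_0\sum_ih_iv_i$.

*Coordinates.* Let $\pi_i$ be the orthogonal projection onto $v_i^\perp$. On cell $i$, write

$$y=\varepsilon^2u_iv_i+\varepsilon^4u_i^2z_i+\varepsilon^4\pi_iW_i,\qquad W_i\in v_0^\perp.$$

On the pixels outside the cells, write $y=\varepsilon^4W$. Since $v_i=v_0+O(\varepsilon)$, the map $(u,W)\mapsto\bar x+y$ is a quadratic bijection with quadratic inverse. The coordinate $u_i=\varepsilon^{-2}\langle v_i,y\rangle$ is an affine function of the image.

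*Expansion.* We divide (3.1) by $\varepsilon^8$ and list the contributions.

1. The linear term gives $q_0\sum_ih_iu_i$.
2. By Lemma 3.1(iii), cell $i$ gives $q_0u_i^4+\frac12\Lambda_iu_i^2+\frac12\langle W_i,H_0W_i\rangle+O(\varepsilon)$.
3. Each pixel outside the cells gives half the square of its coordinate in $W$.
4. By Lemma 3.1(ii), $y=\varepsilon^4(c_0M^2u_i+W+O(\varepsilon))$ at a tip of cell $i$. Hence the edges of the link between cells $i$ and $j$ give
$$\tfrac12\langle b+W,K(\kappa_{ij})(b+W)\rangle+O(\varepsilon),\qquad b:=c_0M^2(u_i,0,0,u_j),$$
where $W$ is restricted to the four pixels of the link.
5. An edge within the background gives $\frac12\theta''(0)(R_eW)^2+O(\varepsilon)$.
6. On an edge between an active pixel and the background, $\theta''=O(\varepsilon^6)$ and $R_ey=O(\varepsilon^2)$. Such an edge gives $O(\varepsilon^2)$.

By Lemma 3.1(i), the tip values of $W_i$ are free coordinates, and each enters item 2 only through half its square. Each tip belongs to at most one link. We may therefore apply (3.4) to every link separately, replacing $W$ by $W'$ on its pixels. The link then contributes a positive definite form in $W'$, plus

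$$\tfrac12c_0^2M^4(1-S_{00})(u_i^2+u_j^2)-c_0^2M^4S_{03}\,u_iu_j.$$

By (3.5) and (3.6), the sum of all contributions is $q_0g(u)+Q(W')+O(\varepsilon)$, where $W'=W$ off the links and $Q$ is a quadratic form whose eigenvalues lie between two positive constants. A linear change of $W'$ turns $Q$ into $q_0\|w\|^2$. Calling the resulting map $P$, we obtain

$$\frac{\Theta_d(P(u,w))}{2q_0\varepsilon^8}=\text{const}+g(u)+\|w\|^2+O(\varepsilon).$$

A moderate $1/\varepsilon$ gives the required accuracy. The coefficients of $P$ and $P^{-1}$ are then moderate, and both $d$ and $P(\cdot,0)$ are effective. Rounding $d$ changes $\Theta_d$ by an affine function, whose nonconstant part is negligible when polynomially many bits are kept. ∎

## 4. Cups that compute

We now construct a quartic polynomial with one narrow valley for each initial state of an automaton. Descending a valley runs the automaton.

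**4.1. Triangular automata.**

**Definition 4.1.** *A* triangular automaton *is a map $T:\{0,1\}^m\to\{0,1\}^m$ of the form*

$$(T\sigma)_j=\sigma_j\oplus\beta_j(\sigma_1,\dots,\sigma_{j-1}),$$

*where the $\beta_j$ are given by Boolean circuits.*

Such a map is a permutation, since $\sigma_1,\sigma_2,\dots$ can be recovered in turn from $T\sigma$. We write $\sigma^*:=(0,\dots,0,1)$.

**Lemma 4.2.** *Given a triangular automaton $T$ and an integer $\nu\geqslant4$ in unary, it is PSPACE-hard to decide whether $T^{2^\nu}(0)=\sigma^*$.*

*Proof.* We reduce from the truth of quantified Boolean formulas [19]. Suppose the formula has $l\geqslant1$ variables. For a word $a\in\{0,1\}^i$, let $V(a)$ be its truth value when the first $i$ variables are set to $a$. For $i<l$, we have $V(a)=V(a0)\circ_iV(a1)$, where $\circ_i$ is "and" or "or."

Use two one-bit registers $r_{i,0},r_{i,1}$ at each level $1\leqslant i\leqslant l$, and one output register at level $0$. The *target* of a nonempty word $a$ of length $i$ is $r_{i,a_i}$. The target of the empty word is the output register. Define a program $\Pi(a)$ as follows.

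- If $i=l$, add $V(a)$ to the target modulo $2$.
- If $i<l$, run $\Pi(a0)$ and $\Pi(a1)$, add $r_{i+1,0}\circ_ir_{i+1,1}$ to the target, and run $\Pi(a0)$ and $\Pi(a1)$ again.

By downward induction on $i$, if the registers of level greater than $i$ start at zero, then $\Pi(a)$ adds $V(a)$ to its target and leaves all other registers as it found them.

The program of the empty word has fewer than $2^\nu$ instructions, where $\nu:=2l+2$. Its $p$th instruction can be found in polynomial time by descending the recursion. Let the state consist of a $\nu$-bit counter, least significant bit first, followed by the registers in decreasing order of level. Let $T$ increment the counter modulo $2^\nu$ and execute the instruction, if any, indexed by its old value. This map is triangular, and its circuits can be built in polynomial time. Finally, $T^{2^\nu}(0)$ is $\sigma^*$ if the formula is true and $0$ otherwise. ∎

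**4.2. Nested square roots.** Write the circuits of $T$ with constants and NAND gates, and extend each gate to $[0,1]^2$ as $(a,b)\mapsto1-ab$. For $\zeta$ in the closed unit disk, put

$$\operatorname{bit}(\zeta):=\tfrac12\big(1-(\operatorname{Re}\zeta)^3-(\operatorname{Im}\zeta)^3\big)\in[0,1].$$

This equals $0$ at $1$ and $\mathrm i$, and it equals $1$ at $-1$ and $-\mathrm i$. For $\phi\in\mathbb R$, consider the equations

$$\zeta_j^2=Z_j:=\big(1-(1-\hat\beta_j)(1-\cos\phi)\big)\cos\phi+\mathrm i\sin\phi,\qquad1\leqslant j\leqslant m,\tag{4.1}$$

where $\hat\beta_j:=\beta_j(\operatorname{bit}(\zeta_1),\dots,\operatorname{bit}(\zeta_{j-1}))$.

**Lemma 4.3.** *For each $\sigma\in\{0,1\}^m$, the system (4.1) has a continuous solution on $\mathbb R$ such that*

(i) *$\zeta_j(2\pi p)=(-1)^{(T^p\sigma)_j}$ for all $j$ and all integers $p\geqslant0$;*

(ii) *$|\zeta_j|\leqslant1$, and $1/|\zeta_j|$ is moderate, uniformly in $\phi$ and $\sigma$.*

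*Proof.* Suppose $\zeta_1,\dots,\zeta_{j-1}$ have been constructed, have modulus at most one, and belong to $\{\pm1,\pm\mathrm i\}$ at the multiples of $\pi$. Then $\hat\beta_j\in[0,1]$, so the factor of $\cos\phi$ in (4.1) lies in $[-1,1]$ and $|Z_j|\leqslant1$. At even multiples of $\pi$ we have $Z_j=1$. At odd multiples we have $Z_j=1-2\hat\beta_j=\pm1$. Elsewhere $\operatorname{Im}Z_j\neq0$. Hence $Z_j$ has a continuous square root with $\zeta_j(0)=(-1)^{\sigma_j}$, and the induction continues.

(i) On $[2\pi p,2\pi(p+1)]$, the curve $Z_j$ goes from $1$ to $\pm1$ through the upper half-plane and returns through the lower one. If its middle value is $1$, then $\zeta_j$ takes the same value at the start, middle, and end of the interval. If its middle value is $-1$, then $\zeta_j$ is multiplied by $\mathrm i$ over each half.

In both cases, $\operatorname{bit}(\zeta_j)$ is the same at the middle as at the start. So the middle value of $\hat\beta_j$ is $\beta_j$ evaluated on the starting state, and $\zeta_j$ changes sign exactly when this value is $1$.

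(ii) All gate values lie in $[0,1]$, so each gate at most doubles a Lipschitz constant. The $Z_j$, as functions of $(\phi,\zeta_1,\dots,\zeta_{j-1})$, thus have a common moderate Lipschitz constant $\Lambda\geqslant2$ for the maximum norm.

Let $\phi_0\in\pi\mathbb Z$ and $|\phi-\phi_0|\leqslant\frac12\Lambda^{-m}$. Each branch of the square root is $1$-Lipschitz on a disk of radius $\frac12$ centered at $\pm1$. Induction on $j$ therefore gives

$$|\zeta_j(\phi)-\zeta_j(\phi_0)|\leqslant|Z_j(\phi)-Z_j(\phi_0)|\leqslant\Lambda^j|\phi-\phi_0|\leqslant\tfrac12.$$

So $|Z_j|\geqslant\frac12$ for such $\phi$. For all other $\phi$, we have $|Z_j|\geqslant|\sin\phi|\geqslant\frac14\Lambda^{-m}$. ∎

We drive $\phi$ by a parameter $t\in[-\frac34,\frac34]$, setting

$$\phi(t):=12\cdot2^\nu\big(\arcsin t+\tfrac\pi6\big).$$

Then $\phi(-\frac12)=0$, $\phi(0)=2\pi\cdot2^\nu$, and

$$e^{\mathrm i\phi(t)}=(c+\mathrm it)^{12\cdot2^\nu},\qquad c:=\sqrt{1-t^2}.$$

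This power takes $\nu+O(1)$ complex multiplications.

Let $u\in\mathbb R^D$ list, in order of computation, the numbers $t$ and $c$, the real and imaginary parts of the $\zeta_j$, and all intermediate results in the evaluation of $e^{\mathrm i\phi}$ and of the $Z_j$. Define a quadratic map $F:\mathbb R^D\to\mathbb R^D$ with the following components, in the same order:

- $t$ and $c^2+t^2-1$;
- for each intermediate variable, that variable minus its defining expression, which has degree at most two in earlier variables;
- for each $j$, the real and imaginary parts of $\zeta_j^2-Z_j$.

Each component has a bounded number of monomials, and $D$ is at most a constant times the sum of $\nu$, $m$, and the number of gates.

Lemma 4.3 gives continuous curves $\Gamma_\sigma:[-\frac34,\frac34]\to\mathbb R^D$ with bounded coordinates such that

$$F(\Gamma_\sigma(t))=te_1,\qquad\Gamma_\sigma(0)=U(T^{2^\nu}\sigma).\tag{4.2}$$

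Here $e_1$ is the first basis vector, and $U(\sigma)$ is the zero of $F$ with $c=1$ and $\zeta_j=(-1)^{\sigma_j}$. The points $U(\sigma)$ and $\Gamma_\sigma(-\frac12)$ are effective, since at these points the gate values are Boolean and $c+\mathrm it$ is a twelfth root of unity.

The Jacobian $DF$ is block triangular. Along $\Gamma_\sigma$, its entries are bounded and its determinant is $2c\prod_j4|\zeta_j|^2$. By Lemma 4.3(ii) and Cramer's rule, there is a moderate integer $B$ that bounds $\|DF^{-1}\|$ along all the curves. We also take $B$ to be a Lipschitz constant for $DF$. By the inverse function theorem, $\Gamma_\sigma'=DF^{-1}e_1$, so the curves are $B$-Lipschitz.

**4.3. Construction of the cups.** Let $r_0:=1/(16B^3)$, and let $\mathcal U$ be the open $r_0$-neighborhood of the segment $[-\frac34e_1,\frac34e_1]$.

**Lemma 4.4.** *There are smooth maps $\Psi_\sigma:\mathcal U\to\mathbb R^D$ with pairwise disjoint images such that $F\circ\Psi_\sigma=\mathrm{id}$ and $\Psi_\sigma(te_1)=\Gamma_\sigma(t)$. They are $2B$-Lipschitz and have moderate second derivatives.*

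*Proof.* On $\mathcal B(\Gamma_\sigma(t),1/(2B^2))$, we have $\|DF(\Gamma_\sigma(t))^{-1}DF-I\|\leqslant\frac12$. So $F$ is injective on this ball and $\|DF^{-1}\|\leqslant2B$ there. The contraction principle gives a $2B$-Lipschitz local inverse $\Psi^t$ on $\mathcal B(te_1,r_0)$.

If $\xi$ lies in the domains of both $\Psi^t$ and $\Psi^{t'}$, then

$$\|\Psi^{t'}(\xi)-\Gamma_\sigma(t)\|\leqslant2Br_0+B|t-t'|\leqslant4Br_0<1/(2B^2).$$

Injectivity gives $\Psi^{t'}(\xi)=\Psi^t(\xi)$. The local inverses thus define a map $\Psi_\sigma$ on the convex set $\mathcal U$. The derivative bounds follow from $D\Psi_\sigma=(DF\circ\Psi_\sigma)^{-1}$.

For $\sigma\ne\sigma'$, the set where $\Psi_\sigma=\Psi_{\sigma'}$ is closed in $\mathcal U$, and it is open by the local injectivity of $F$. It does not contain $-\frac12e_1$, so it is empty. As both maps are right inverses of $F$, their images are disjoint. ∎

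Let $A:=\operatorname{diag}(2,2/r_0,\dots,2/r_0)$ and

$$f(u):=\|AF(u)\|^2.$$

This is a rational quartic with $|f|=O(D)$. The matrix $A^{-1}$ maps the closed ball of radius $\frac32$ into $\mathcal U$, and $f(\Psi_\sigma(A^{-1}\xi))=\|\xi\|^2$ on that ball.

Apply Theorem 3.3 to $f$. With the resulting $d,P,a,b$, define

$$\chi_\sigma(\xi,w):=P\big(\Psi_\sigma(A^{-1}\xi),w\big),\qquad g_\sigma:=a\,\Theta_d\circ\chi_\sigma+b$$

near the closed ball $\mathcal K\subset\mathbb R^N$ with center $0$ and radius $\frac32$. By Lemma 4.4 and the chain rule, moderate choices of $r$ and $1/\eta$ ensure that

$$\big\|g_\sigma-\|\cdot\|^2\big\|_{C^2(\mathcal K)}\leqslant0.01\qquad\text{for every }\sigma.\tag{4.3}$$

**Proposition 4.5.** *The sets $\mathcal O_\sigma:=\chi_\sigma(\mathcal K\cap\{g_\sigma<2\})$ are pairwise disjoint cups of $\Theta_d$, and $\nabla^2\Theta_d$ is positive definite at their bottoms. Given $\sigma'\in\{0,1\}^m$, one can compute in polynomial time rational images*

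$$x\in\chi_0\big(\mathcal B(-e_1,0.01)\big)\subset\mathcal O_0\qquad\text{and}\qquad y\in\mathcal O_\sigma,\quad\text{where }T^{2^\nu}\sigma=\sigma'.$$

*Proof.* The polynomial map $(AF\times\mathrm{id})\circ P^{-1}$ is a left inverse of every $\chi_\sigma$. Hence each $\chi_\sigma$ is a diffeomorphism onto an open set, and these sets are disjoint by Lemma 4.4.

By (4.3), $g_\sigma$ is strongly convex on $\mathcal K$, is at most $0.01$ at the origin, and exceeds $2$ on $\partial\mathcal K$. The set $\mathcal K\cap\{g_\sigma<2\}$ is therefore open, its closure lies in the interior of $\mathcal K$, and $g_\sigma=2$ on its boundary. It contains exactly one stationary point, a nondegenerate minimizer. These properties carry over to $\mathcal O_\sigma$.

By (4.2), the points

$$\chi_0(-e_1)=P\big(\Gamma_0(-\tfrac12),0\big)\qquad\text{and}\qquad\chi_\sigma(0)=P\big(U(\sigma'),0\big)$$

are effective. In particular, computing the second does not require knowing $\sigma$. The left inverse has a moderate Lipschitz constant on a ball containing all the sets $\chi_\sigma(\mathcal K)$. Hence the images of $\mathcal B(-e_1,0.01)$ and $\mathcal B(0,0.01)$ contain balls of radius $2^{-\operatorname{poly}}$ around these two points, and rounding gives $x$ and $y$. They lie in the stated cups by (4.3). ∎

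## 5. Lower bounds

**5.1. Basins of attraction.** An instance of the problem SAME BASIN consists of rational $n\times n$ images $d,x,y$, with the promise that $x$ and $y$ each lie in a cup of $\Theta_d$. By (F2), the sequences (1.2) started from $x$ and from $y$ converge. The question is whether their limits coincide. When $\gamma\leqslant\gamma_c$, the answer is always yes.

**Theorem 5.1.** *Fix $\vartheta\in\{\vartheta_{\rm LE},\vartheta_{\rm GM},\vartheta_{\rm TB}\}$ and positive rationals $\delta,\gamma$ with $\gamma>\gamma_c$.*

(i) SAME BASIN *is PSPACE-hard under polynomial-time many-one reductions, even if the Hessian of $\Theta_d$ is positive definite at both limits.*

(ii) *For $\vartheta_{\rm GM}$ and $\vartheta_{\rm TB}$, the problem can be solved in polynomial space and is thus PSPACE-complete.*

*Proof.* (i) Given $T$ and $\nu$, construct $d,x,y$ as in Proposition 4.5, with $\sigma'=\sigma^*$. By (F2), the two limits are the bottoms of $\mathcal O_0$ and $\mathcal O_\sigma$, where $T^{2^\nu}\sigma=\sigma^*$. Distinct states have disjoint cups, so the limits coincide if and only if $T^{2^\nu}(0)=\sigma^*$. Now apply Lemma 4.2.

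(ii) By symmetry, assume $h:=\Theta_d(x)\geqslant\Theta_d(y)$. We claim that the limits coincide if and only if $x$ and $y$ lie in the same connected component of $\{\Theta_d\leqslant h\}$.

If the limits coincide, the two polygonal lines of iterates and their common limit form a connected set, which lies in this sublevel set by (F1). Conversely, let $\mathcal O$ be a cup containing $x$. By (F2), $\Theta_d>h$ on $\partial\mathcal O$, so the component of $x$ is contained in $\mathcal O$. If it contains $y$, both sequences converge to the bottom of $\mathcal O$. This proves the claim.

Add one variable equal to $\vartheta(|R_ex|)$ for each edge. For $\vartheta_{\rm GM}$ and $\vartheta_{\rm TB}$, this identifies the sublevel set homeomorphically with a set described by a polynomial-size Boolean combination of rational polynomial inequalities of degree at most six. Whether two rational points of such a set lie in the same component is decidable in polynomial space [13, 14]. ∎

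*Remark 1.* Part (i) also limits every refinement of the capture theorem of [3]. Assign to each isolated minimizer any region that contains all its cups and is contained in its basin of attraction. On our instances, $x$ belongs to the region assigned to the limit of $y$ exactly when the answer is yes. So membership in such regions has no polynomial-time test unless $\mathrm P=\mathrm{PSPACE}$, and no polynomially checkable certificate unless $\mathrm{NP}=\mathrm{PSPACE}$.

**5.2. Descent inside a cup.**

**Theorem 5.2.** *Let $\vartheta,\delta,\gamma$ be as in Theorem 5.1. There is a constant $c>0$ such that, for every large enough $n$, there are rational $n\times n$ images $d$ and $x$, of bit size polynomial in $n$, and an affine function $\ell$ with the following properties.*

(i) *The image $x$ lies in a cup of $\Theta_d$ with a nondegenerate bottom $x^*$.*

(ii) *The function $\ell$ changes sign at least $2^{cn}$ times along every continuous path in $\{\Theta_d\leqslant\Theta_d(x)\}$ from $x$ to a point where $\Theta_d\leqslant\frac12(\Theta_d(x)+\Theta_d(x^*))$.*

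(iii) *Started from $x$, the recurrence (1.2) needs at least $2^{cn}$ iterations to halve $\Theta_d-\Theta_d(x^*)$.*

*Proof.* Use the construction of section 4 with $m=0$. Then $|f|=O(\nu)$, so Theorem 3.3 allows $\nu=\lfloor n/C'\rfloor$ for a constant $C'$. Proposition 4.5 gives $x$ and proves (i).

One coordinate of $u$ holds $\cos\phi$. By Definition 2.2(i), this coordinate is an affine function $\ell$ of the image. By Lemma 4.4,

$$\big|\ell(\chi_0(\xi,w))-\cos\phi(\xi_1/2)\big|\leqslant2Br_0\leqslant\tfrac18\qquad\text{on }\mathcal K.\tag{5.1}$$

A path as in (ii) cannot meet $\partial\mathcal O_0$, so we can follow it in the coordinates $(\xi,w)$. At its start, $\xi_1\leqslant-0.99$ and $g_0<1.04$. Since $\min g_0\leqslant0.01$, at its end we have $g_0<0.53$, and hence $|\xi_1|<0.74$ by (4.3). Thus $t:=\xi_1/2$ takes every value in $[-0.49,-0.37]$.

Since $\phi'\geqslant12\cdot2^\nu$, the image of this interval under $\phi$ contains at least $0.45\cdot2^\nu-1$ consecutive multiples of $\pi$. By (5.1), the signs of $\ell$ alternate at the times when these multiples are first reached. For $\nu\geqslant4$, this gives at least $0.45\cdot2^\nu-2\geqslant2^{\nu-2}$ sign changes, which proves (ii).

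By (F1), the polygonal line through the iterates lies in $\{\Theta_d\leqslant\Theta_d(x)\}$. An affine function changes sign at most $p$ times along a polygonal line with $p$ segments. This proves (iii). ∎

*Remark 2.* The proof of (iii) uses only that the segments between iterates stay in the initial sublevel set. The bound therefore holds for every method that decreases, at each step, a convex majorant exact at the current iterate. This includes inexact and subspace versions of half-quadratic optimization, however the majorants are chosen.
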